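# VARIATIONALLY SEMISTRICTLY QUASIMONOTONE EXTENSIONS OF PROPERLY QUASIMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis and Garcia Ramos proved that variationally semistrictly quasimonotone operators are properly quasimonotone. We study the converse on an open convex subset of a Banach space $X$. It holds for maximal quasimonotone operators when $X$ is reflexive. Up to extension of the operator, it holds if and only if $\dim X\le 2$, and the existence of an extension is then decided by a test on three points of the graph. In finite dimensions an operator has such an extension whenever all its finite parts do, but from dimension three on there are minimal obstructions of every size $N\ge4$. As an application, for three goods, no test on subsets of bounded size decides whether finitely many observations come from a demand function satisfying Walras' law and the weak axiom of revealed preference.

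## 1. Introduction

Most notions of generalized monotonicity forbid certain finite configurations in the graph of an operator. This is the case for quasimonotonicity and for its proper and cyclic versions (see [8]). Semistrict quasimonotonicity ([12], [9]) is of a different nature, since it also requires the graph to contain sufficiently many points. So does its variational form, which Daniilidis and Garcia Ramos [7] introduced in order to describe the subdifferentials of continuous semistrictly quasiconvex functions.

Such a requirement nevertheless restricts the finite configurations. By [7, Proposition 9], a variationally semistrictly quasimonotone operator is properly quasimonotone, and this yields solutions of Minty variational inequalities [7, Corollary 10]. The converse fails for a trivial reason: the graph may be too small. We ask whether this is the only reason.

*Is every properly quasimonotone operator contained in a variationally semistrictly quasimonotone one?*

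We work on open convex sets and show that the answer is positive exactly in dimension at most two. In higher dimensions, proper quasimonotonicity cannot be replaced by any other condition on a bounded number of points. On the other hand, for maximal quasimonotone operators on a reflexive space the two properties are equivalent. Both positive results depend on the variational definition of [7]. With the classical one they fail already in the plane.

Section 2 contains the definitions and a discussion of related work. In Section 3 we treat maximal operators (Theorem 6), reduce the finite-dimensional problem to finite graphs (Theorem 7), and answer the question (Theorems 9 and 12). We end with an application to consumer theory.

## 2. Notation and basic definitions

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and fix a nonempty **open convex** set $A\subset X$. We write $\operatorname{co}S$ and $\overline S$ for the convex hull and the norm closure of a set $S$, and $\overline B(u,\rho)$ for a closed ball of radius $\rho>0$. The symbol $\partial$ denotes the subdifferential of convex analysis.

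An *operator* is a subset $T$ of $A\times X^*$, with values $T(x)=\{x^*:(x,x^*)\in T\}$. Its subsets are called its *parts*. We say that $x$ *precedes* $y$, and write $x\prec y$, if $\langle x^*,y-x\rangle>0$ for some $x^*\in T(x)$. We set
$$P_T(y):=\{x\in A: x\prec y\}.$$
For fixed $x$, the set $\{y:x\prec y\}$ is a union of open half-spaces, hence weakly open.

In this notation, the definitions of [7], [8] read as follows. The operator $T$ is:

- *quasimonotone*, if there are no $x,y$ with $x\prec y\prec x$;

- *cyclically quasimonotone*, if there is no cycle $x_1\prec\dots\prec x_k\prec x_1$;

- *properly quasimonotone*, if $y\notin\operatorname{co}P_T(y)$ for all $y\in A$;

- *semistrictly quasimonotone*, if it is quasimonotone and for $x,y\in A$
$$x\prec y\ \Longrightarrow\ P_T(y)\,\cap\ ]\tfrac{x+y}2,y[\ \neq\emptyset; \tag{1}$$

- *variationally semistrictly quasimonotone* (for short, *variationally semistrict*), if it is quasimonotone and for $x,y\in A$
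$$x\prec y\ \Longrightarrow\ \overline{P_T(y)}\,\cap\ ]\tfrac{x+y}2,y[\ \neq\emptyset. \tag{2}$$

Indeed, the set $D_T(x,y)$ of [7] equals $\overline{P_T(y)}\,\cap\,]x,y[$. Since $A$ is open, values of the operator outside $A$ would play no role in (2).

Cyclic quasimonotonicity implies proper quasimonotonicity, which implies quasimonotonicity. We call $T$ *maximal quasimonotone* (respectively, *maximal properly quasimonotone*) if it is maximal for inclusion among the subsets of $A\times X^*$ with the corresponding property. Maximal extensions of both kinds exist by Zorn's lemma.

The following result is due to Daniilidis and Hadjisavvas [9, Theorem 5.1] for (a)$\Rightarrow$(b), and to John [13] for the converse.

**Theorem 1.** *For an operator $T$ the following are equivalent:*

(a) *$T$ is properly quasimonotone;*

(b) *the Minty variational inequality is solvable on every nonempty weakly compact convex set $K\subset A$, that is, there exists $m\in K$ with $P_T(m)\cap K=\emptyset$.*

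We shall also use Browder's fixed point theorem [5]. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $Q:K\rightrightarrows K$ has nonempty convex values and all the sets $\{w:p\in Q(w)\}$ are open in $K$, then $w\in Q(w)$ for some $w$.

Extending an operator by a fixed point argument goes back, in the monotone case, to Debrunner and Flor [10]. Maximality of quasimonotone operators was studied by Aussel and Eberhard [3] and by Bueno and Cotrina [6], whose definition we follow. The closest extension result we know is due to De Pascale and Pegon [11, Theorem A]. They prove that, for $A=X$ of finite dimension, maximal cyclically quasimonotone operators are normal operators of quasiconvex functions and are maximal quasimonotone. Their method extends $\prec$ to a total preorder, which cannot be done, with strict comparisons preserved, when $\prec$ has cycles. Our aim is to deal with cycles. In particular, we shall see that the analogue of their maximality theorem for proper quasimonotonicity holds exactly in dimension at most two (Corollary 13).

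## 3. Main results

**Definition 2.** An operator $T$ is *extendable* if it is contained in a variationally semistrict operator. A point $z\in A$ is a *Minty point* of $T$ if $P_T(z)=\emptyset$, and a *local Minty point* if $z\notin\overline{P_T(z)}$.

Local Minty points were used in [4] to solve quasimonotone variational inequalities. To handle them we set, for $z\in A$,
$$C_T(z):=\{y\in A: z\notin\overline{P_T(y)}\}.$$
Thus $z$ is a local Minty point if and only if $z\in C_T(z)$.

**Remark 3.** (i) The set $C_T(z)$ is convex, because $P_T(y)\subset P_T(y_1)\cup P_T(y_2)$ for $y\in[y_1,y_2]$. Suppose $T$ is quasimonotone and $y\prec z$. Then $y$ precedes all points near $z$, so none of them precedes $y$. Hence
$$\operatorname{co}P_T(z)\subset C_T(z). \tag{3}$$

(ii) All the above classes, except the maximal ones, depend on $T$ only through $\prec$. In particular, extendability is not affected if the functionals of $T$ are multiplied by positive numbers. The subdifferential of a continuous convex function on $A$ is monotone with nonempty values, so it satisfies (1) and (2).

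We start with an operator counterpart of [7, Proposition 4]. The iteration in its proof is taken from the proof of [7, Proposition 9].

**Proposition 4.** *For a quasimonotone operator $T$ the following are equivalent:*

(i) *$T$ is variationally semistrict;*

(ii) *whenever $x\prec y$ with $y\in A$, there exists $x'\prec y$ with $\|x'-y\|\le\frac78\|x-y\|$;*

(iii) *every local Minty point of $T$ is a Minty point.*

**Proof** (i)$\Rightarrow$(ii) is immediate from (2).

(ii)$\Rightarrow$(iii). If $P_T(y)\ne\emptyset$, repeated use of (ii) gives $y\in\overline{P_T(y)}$.

(iii)$\Rightarrow$(i). Let $x\prec y$ and $z\in\,]x,y[$. Then $x\prec z$, so $z\notin C_T(z)$ by (iii), while $x\in C_T(z)$ by (3). By convexity $y\notin C_T(z)$, that is, $z\in\overline{P_T(y)}$. $\square$

Together with (3), assertion (iii) gives back [7, Proposition 9] in our setting. Consequently, every extendable operator is properly quasimonotone.

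We need two ways of enlarging an operator. For a closed subspace $E$ meeting $A$, the *trace* of $T$ is the operator
$$T_E:=\{(x,x^*|_E):(x,x^*)\in T,\ x\in E\}$$
on the open subset $A\cap E$ of $E$.

**Proposition 5.** (i) *Every extendable operator is contained in an operator which is both variationally semistrict and maximal quasimonotone.*

(ii) *If the domain of $T$ lies in a closed subspace $E$ meeting $A$, and $T_E$ is extendable, then $T$ is extendable.*

**Proof** (i) We may assume that $T$ is variationally semistrict. By Proposition 4, its local Minty points form the convex set $M$ of its Minty points. Enlarging an operator creates no new local Minty points. Hence, if $M=\emptyset$, any maximal quasimonotone extension will do.

Otherwise fix $m\in M$, let $g=\|\cdot-m\|$, and set
$$T_1=T\cup\{(w,w^*):w\in M,\ w^*\in\partial g(w)\}.$$
This operator is quasimonotone, since $\partial g$ is monotone and $P_T(w)=\emptyset$ for $w\in M$. Let $S$ be a maximal quasimonotone extension of $T_1$.

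If $z\in M\setminus\{m\}$, then $]m,z[\ \subset P_S(z)$. So $m$ is the only possible local Minty point of $S$. Since $S(m)$ contains the dual unit ball, $m$ precedes every other point, and quasimonotonicity gives $P_S(m)=\emptyset$. Now apply Proposition 4.

(ii) Let $R\supset T_E$ be variationally semistrict on $A\cap E$, and let $d$ be the distance function to $E$. Define
$$S(w)=\{w^*:w^*|_E\in R(w)\}\quad(w\in A\cap E),\qquad S(w)=\partial d(w)\quad(w\in A\setminus E).$$
Then $T\subset S$. For $w\notin E$, $w^*\in S(w)$ and $e\in E$, we have $\langle w^*,e-w\rangle\le-d(w)<0$. It follows that $S$ is quasimonotone and, by the Hahn–Banach theorem, that $P_S(z)=P_R(z)$ for $z\in A\cap E$. The same inequality gives $]e,z[\ \subset P_S(z)$ for $z\in A\setminus E$ and $e\in A\cap E$. So $S$ satisfies Proposition 4(iii). $\square$

Our first theorem reverses [7, Proposition 9 and Corollary 10] for maximal operators.

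**Theorem 6.** *Let $X$ be reflexive and let $T$ be maximal quasimonotone. The following are equivalent:*

(i) *$T$ is variationally semistrict;*

(ii) *$T$ is properly quasimonotone (equivalently, Theorem 1(b) holds);*

(iii) *for every ball $\overline B(u,\rho)\subset A$ there exists $(m,m^*)\in T$ with*
$$\|m-u\|\le\rho,\qquad\|m^*\|=1,\qquad\langle m^*,u-p\rangle\ge\rho\quad\text{for all }p\in P_T(m). \tag{4}$$

*The implication* (iii)$\Rightarrow$(i) *holds for every quasimonotone operator.*

**Proof** (i)$\Rightarrow$(ii) was noted after Proposition 4.

(ii)$\Rightarrow$(iii). Give $K=\overline B(u,\rho)$ the weak topology, in which it is compact, and set $Q(w)=K\cap\operatorname{co}P_T(w)$. If $p\in Q(w)$, then $p$ is a convex combination of finitely many points preceding $w$. These points precede every point of a weak neighborhood of $w$. Hence the sets $\{w\in K:p\in Q(w)\}$ are open.

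By (ii), $Q$ has no fixed point. Browder's theorem therefore provides $m\in K$ with $Q(m)=\emptyset$. Since $K$ has interior points, we can separate it from $\operatorname{co}P_T(m)$. We obtain $m^*$ of norm one such that
$$\langle m^*,p\rangle\le\inf_{w\in K}\langle m^*,w\rangle=\langle m^*,u\rangle-\rho\qquad\text{for all }p\in P_T(m).$$
(If $P_T(m)=\emptyset$, any $m^*$ of norm one will do.) In particular $\langle m^*,p-m\rangle\le0$ for all $p\in P_T(m)$. Thus $T\cup\{(m,m^*)\}$ is quasimonotone, and $(m,m^*)\in T$ by maximality.

(iii)$\Rightarrow$(i). Let $x\prec y$ with $y\in A$, and put $u=\frac14(3x+y)$. Since $x\prec u$, there exists $0<\rho\le\frac18\|x-y\|$ such that $\overline B(u,\rho)\subset A$ and $x$ precedes every point of this ball. Take $(m,m^*)$ as in (4). Then $x\in P_T(m)$, so
$$\langle m^*,y-m\rangle=3\langle m^*,u-x\rangle+\langle m^*,u-m\rangle\ge3\rho-\rho>0.$$
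Hence $m\prec y$ and $\|m-y\|\le\frac78\|x-y\|$. Proposition 4 applies. $\square$

Unlike the strict inequalities behind (2), condition (4) is preserved under limits in finite dimensions. This leads to the next result.

**Theorem 7.** *Let $\dim X<\infty$ and let $(T_i)_{i\in I}$ be a net of extendable operators. Let $T$ be an operator such that every neighborhood of every element of $T$ meets $T_i$ for all sufficiently large $i$. Then $T$ is extendable. In particular:*

(i) *an operator is extendable if and only if all its finite parts are;*

(ii) *for each $N$, the extendable $N$-tuples form a closed subset of $(A\times X^*)^N$.*

**Proof** By Proposition 5(i) and Theorem 6, we may assume that each $T_i$ is quasimonotone and satisfies Theorem 6(iii). Let $\mathcal U$ be an ultrafilter on $I$ containing all the tails of $I$. Let $S$ be the set of those elements of $A\times X^*$ all of whose neighborhoods $V$ satisfy $\{i:T_i\cap V\neq\emptyset\}\in\mathcal U$. Then $T\subset S$. A violation of quasimonotonicity in $S$ would consist of two strict inequalities, and would therefore occur in some $T_i$. So $S$ is quasimonotone.

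Given $\overline B(u,\rho)\subset A$, choose $(m_i,m_i^*)\in T_i$ satisfying (4) for $T_i$. By compactness these pairs converge along $\mathcal U$ to some $(m,m^*)\in S$ with $\|m-u\|\le\rho$ and $\|m^*\|=1$. Suppose that some $(p,p^*)\in S$ satisfies
$$\langle p^*,m-p\rangle>0\quad\text{and}\quad\langle m^*,u-p\rangle<\rho.$$
For a suitable $i$, both inequalities remain true when $(m,m^*)$ is replaced by $(m_i,m_i^*)$ and $(p,p^*)$ by a nearby element of $T_i$. This contradicts the choice of $(m_i,m_i^*)$. Thus $S$ satisfies Theorem 6(iii), and is variationally semistrict.

For (i) use the net of finite parts, and for (ii) a convergent sequence of $N$-tuples. $\square$

We turn to the plane. The following lemma is a form of John's implication (b)$\Rightarrow$(a) in Theorem 1, with the affine hull in place of the convex hull.

**Lemma 8.** *Suppose that $F=\{(x_i,x_i^*)\}_{1\le i\le k}$ is not properly quasimonotone, but all its proper parts are. Then the points $x_i$ are affinely independent, and $F$ has no Minty point in their affine hull.*

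**Proof** Put $h_i=\langle x_i^*,\cdot-x_i\rangle$. By minimality, all the $h_i$ are positive at some convex combination $y=\sum\lambda_ix_i$, and they are not all positive at any convex combination of fewer than $k$ of the $x_i$. Carathéodory's theorem gives the affine independence.

Suppose $m=\sum\mu_ix_i$, with $\sum\mu_i=1$, satisfies $h_i(m)\le0$ for all $i$. Then $\lambda\ne\mu$, and all the $h_i$ are positive at $y+t(y-m)$ for $t\ge0$. For the largest $t$ with $\lambda+t(\lambda-\mu)\ge0$, one coordinate of this vector vanishes. This is a contradiction. $\square$

Every operator that is not properly quasimonotone has a part $F$ as in the lemma. If the operator is quasimonotone, then $k\ge3$.

**Theorem 9.** *Let $\dim X\le2$. Then every maximal properly quasimonotone operator is maximal quasimonotone. Moreover, for any operator $T$ the following are equivalent:*

(i) *$T$ is extendable;*

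(ii) *$T$ is properly quasimonotone;*

(iii) *$T$ is quasimonotone, and for any three elements $(x_i,x_i^*)\in T$ the numbers $\alpha_{ij}=\langle x_i^*,x_j-x_i\rangle$ satisfy*
$$\alpha_{12},\alpha_{23},\alpha_{31}>0\ \Longrightarrow\ \alpha_{12}\alpha_{23}\alpha_{31}\le|\alpha_{21}\alpha_{32}\alpha_{13}|. \tag{5}$$

**Proof** We begin with the first assertion. If $\dim X=1$, Lemma 8 shows that quasimonotone operators are properly quasimonotone, and there is nothing to prove. Let $\dim X=2$. Three affinely independent points have affine hull $X$, so Lemma 8 gives:
$$\text{a quasimonotone operator with a Minty point is properly quasimonotone.} \tag{6}$$

Let $S$ be maximal properly quasimonotone, and let $z\in A$. We claim that $S(z)$ contains a nonzero functional. For a finite part $F$ of $S$, set
$$\Sigma(F)=\{z^*:\|z^*\|=1,\ F\cup\{(z,z^*)\}\text{ is properly quasimonotone}\}.$$
This set is compact, since failure of proper quasimonotonicity is an open condition on $z^*$.

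Let us show that it is nonempty. By Theorem 1, applied to a polytope in $A$ containing the domain of $F$, the operator $F$ has a Minty point $m$. The operator $G=F\cup(\{m\}\times X^*)$ is quasimonotone, with Minty point $m$. By (6), $z\notin\operatorname{co}P_G(z)$. Hence there is $z^*$ of norm one with $\langle z^*,p-z\rangle\le0$ for all $p\in P_G(z)$.

The operator $G\cup\{(z,z^*)\}$ is then quasimonotone. Since $m$ precedes every other point, $m$ is still a Minty point of it. A second application of (6) gives $z^*\in\Sigma(F)$.

Since $\Sigma(F\cup F')\subset\Sigma(F)\cap\Sigma(F')$, the sets $\Sigma(F)$ have a common element $z^*$. Then $S\cup\{(z,z^*)\}$ is properly quasimonotone, so $z^*\in S(z)$. This proves the claim.

Now let $R\supset S$ be quasimonotone, and suppose $y\in\operatorname{co}P_R(y)$. By quasimonotonicity, $y$ lies on no segment with endpoints in $P_R(y)$. So $y$ is interior to a triangle with vertices in $P_R(y)$. By the claim, $y$ precedes one of these vertices, a contradiction. Thus $R$ is properly quasimonotone, and $R=S$.

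(i)$\Leftrightarrow$(ii). We know that (i) implies (ii). Conversely, a maximal properly quasimonotone extension of $T$ is maximal quasimonotone by the above, hence variationally semistrict by Theorem 6.

(ii)$\Leftrightarrow$(iii). By Lemma 8, a quasimonotone $T$ fails (ii) exactly when there are three elements of $T$ and $\lambda_1,\lambda_2,\lambda_3>0$ with $\sum_j\alpha_{ij}\lambda_j>0$ for $i=1,2,3$. In that case each row of $(\alpha_{ij})$ has a positive entry. By quasimonotonicity we may number the elements so that $\alpha_{12},\alpha_{23},\alpha_{31}>0$.

Whenever these three entries are positive, the others are nonpositive, and the system reads
$$\frac{\lambda_2}{\lambda_3}>\frac{|\alpha_{13}|}{\alpha_{12}},\qquad\frac{\lambda_3}{\lambda_1}>\frac{|\alpha_{21}|}{\alpha_{23}},\qquad\frac{\lambda_1}{\lambda_2}>\frac{|\alpha_{32}|}{\alpha_{31}}.$$
The left-hand sides are arbitrary positive numbers with product $1$. So the system is solvable exactly when (5) fails. $\square$

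**Remark 10.** (i) By Theorem 9 and Proposition 5(ii), after a translation, a properly quasimonotone operator on any Banach space is extendable if its domain lies in a plane. This covers all properly quasimonotone operators with at most three elements.

(ii) Theorems 6 and 9 become false if (2) is replaced by (1). Let $A=\mathbb R^2$, and let $f(s,t)=s+t-\sqrt{st}$ for $s,t\ge0$ and $f=+\infty$ elsewhere. This function is convex, so $\partial f$ is properly quasimonotone. Since $(\frac12,\frac12)\in\partial f(0,0)$, the origin precedes $(1,0)$. For $z=(a,0)$ with $0<a<1$, and $w_r=a(1+\frac r4)(1,r^2)$, we have as $r\searrow0$
$$\langle\nabla f(w_r),z-w_r\rangle=\tfrac{ar}4+O(r^2)>0,\qquad w_r-z=\tfrac{ar}4(1,0)+O(r^2).$$
Hence every quasimonotone $S\supset\partial f$ satisfies $\langle z^*,(1,0)\rangle\le0$ for all $z^*\in S(z)$, and (1) fails for $S$. This applies in particular to the maximal properly quasimonotone extensions of $\partial f$.

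(iii) We do not know whether reflexivity is needed for (ii)$\Rightarrow$(i) in Theorem 6.

In higher dimensions a new obstruction appears. Although $\prec$ need not be transitive, condition (2) forces a weak form of transitivity along hyperplanes.

**Lemma 11.** *Let $S$ be variationally semistrict, let $H$ be an open half-space, and let $a,b\in A$ lie on the boundary of $H$. If $b\prec a$ and $P_S(a)\cap H=\emptyset$, then $P_S(b)\cap H=\emptyset$.*

**Proof** Suppose $c\in H$ and $c\prec b$. For small $t>0$ consider the point
$$z=b+t(a-b)+t^2(c-b)\in\operatorname{co}\{a,b,c\}.$$
We have $b\prec z$ because $b\prec a$, and $c\prec z$ because $z$ is close to $b$. So $b,c\in C_S(z)$ by (3). Moreover $z\in H$, and the open set $H$ misses $P_S(a)$, so $a\in C_S(z)$. By convexity $z\in C_S(z)$. Thus $z$ is a local Minty point with $P_S(z)\ne\emptyset$, contrary to Proposition 4. $\square$

**Theorem 12.** *Let $\dim X\ge3$ and $N\ge4$. There exists an operator $T$ with exactly $N$ elements such that:*

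(i) *$T$ is properly quasimonotone;*

(ii) *every proper part of $T$ is cyclically quasimonotone and extendable;*

(iii) *$T$ is not extendable.*

*If $\dim X<\infty$, the $N$-tuples with these properties contain a nonempty open subset of $(A\times X^*)^N$.*

**Proof** Fix a three-dimensional subspace $E$ with coordinates $\xi_1,\xi_2,\xi_3$, and extend these to elements of $X^*$. Write $N=k+l+2$ with $k,l\ge1$. For $0\le i\le k$ and $0\le j\le l$, define points of $E$ and functionals by
$$a_i=(1-2i,\ 0,\ M-i^2),\qquad u_i=-(i+\tfrac34)\xi_1+N\xi_2+\xi_3,$$
$$b_j=(0,\ 1-2j,\ j^2-M),\qquad v_j=N\xi_1-(j+\tfrac34)\xi_2-\xi_3.$$
Up to terms independent of $M$, the numbers
$$\langle u_i,b_j-a_i\rangle,\quad\langle v_j,a_i-b_j\rangle,\quad\langle u_i,-a_i\rangle,\quad\langle v_j,-b_j\rangle$$
equal $-2M,-2M,-M,-M$. Fix $M$ so large that they are all negative. After translating and dilating $A$, we may assume that it contains all the points $a_i,b_j$.

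For $\varepsilon\ge0$ let $T_\varepsilon$ consist of the pairs
$$(a_i,u_i)\ \ (i<k),\qquad(a_k,\ \xi_2+\varepsilon u_k),\qquad(b_j,v_j)\ \ (j<l),\qquad(b_l,\ \xi_1+\varepsilon v_l).$$
List them in this order as $(x_i,x_i^*)$, with indices modulo $N$, and put $h_i=\langle x_i^*,\cdot-x_i\rangle$. Let $m=\frac14(a_0+a_1+b_0+b_1)$, which is the origin.

Both $\langle u_i,a_j-a_i\rangle$ and $\langle v_i,b_j-b_i\rangle$ equal $(j-i)(i+\frac32-j)$. Also $\langle\xi_2,b_j-a_k\rangle=1-2j$ and $\langle\xi_1,a_i-b_l\rangle=1-2i$. Therefore, for small $\varepsilon>0$ and all $i$,
$$h_i(x_{i+1})>0,\qquad h_i(x_j)<0\quad(j\ne i,i+1),\qquad h_i(m)<0. \tag{7}$$
For $\varepsilon=0$ the same holds with "$\le$" in the last two conditions. We show that $T=T_0$ has the required properties.

(i). Under (7), or its weak form, the relation $\prec$ on the $N$ points is a single cycle through all of them. So every proper part is cyclically, hence properly, quasimonotone. Since $m$ is a Minty point in the convex hull of the $x_i$, Lemma 8 shows that the whole operator is properly quasimonotone.

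(ii). It remains to prove extendability. Consider first any $N$-tuple satisfying (7). Delete one pair, and renumber the others so that $x_1\prec\dots\prec x_{N-1}$. We use Afriat's construction [1]. Start with $c_1=0$. Given $c_i$, choose $\lambda_i>0$ with $c_i+\lambda_ih_i(x_j)\le0$ for all $1\le j<i$. If $i<N-1$, put $c_{i+1}=c_i+\lambda_ih_i(x_{i+1})$.

The $c_i$ increase, and the continuous convex function $g=\max_i(c_i+\lambda_ih_i)$ satisfies $g(x_j)=c_j$. Hence $\lambda_jx_j^*\in\partial g(x_j)$ for all $j$, and the $N-1$ pairs form an extendable operator by Remark 3(ii).

Apply this in $E$ to the trace of $T_\varepsilon$, and let $\varepsilon\searrow0$. By Theorem 7, the trace of every proper part of $T_0$ is extendable. Proposition 5(ii) gives the conclusion in $X$.

(iii). Suppose that $S\supset T_0$ is variationally semistrict. Let $H=\{\xi_2>0\}$ and $H'=\{\xi_1>0\}$. The point $a_k$ precedes every point of $H$, so $P_S(a_k)\cap H=\emptyset$. The chain $a_0\prec\dots\prec a_k$ lies on the boundary of $H$. Applying Lemma 11 along this chain, and arguing likewise with the points $b_j$ and $H'$, we obtain
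$$P_S(a_0)\cap H=\emptyset,\qquad P_S(b_0)\cap H'=\emptyset.$$
The midpoint $z=\frac12(a_0+b_0)=(\frac12,\frac12,0)$ belongs to $H\cap H'$. Hence $a_0,b_0\in C_S(z)$, and so $z\in C_S(z)$. But $a_k\prec z$, which contradicts Proposition 4.

Finally, let $\dim X<\infty$. By Theorem 7(ii), $T_0$ has an open neighborhood containing no extendable $N$-tuple. Intersect it with the open set defined by (7), where $m$ denotes the barycenter of the four corresponding points. The intersection contains $T_\varepsilon$ for small $\varepsilon>0$. By the above arguments, its elements satisfy (i)–(iii). $\square$

By Remark 10(i), the bound $N\ge4$ is optimal. Combining the preceding results, we obtain the following dichotomy.

**Corollary 13.** *For a Banach space $X$ and a nonempty open convex set $A\subset X$, the following are equivalent:*

(i) *$\dim X\le2$;*

(ii) *every properly quasimonotone operator is extendable;*

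(iii) *there is an integer $n$ such that an operator is extendable whenever all its parts with at most $n$ elements are;*

(iv) *every maximal properly quasimonotone operator is maximal quasimonotone.*

**Proof** By Theorem 9, (i) implies the other assertions, with $n=3$. Let $\dim X\ge3$. Then (ii) and (iii) fail by Theorem 12.

To disprove (iv), take $E$ and $T_0$ from the proof of that theorem. The operator $T_0\cup((A\cap E)\times E^\perp)$ is properly quasimonotone, since its domain lies in $E$ and the added functionals vanish there. Let $S$ be a maximal properly quasimonotone extension of it. Every point of $A\cap E$ precedes every point outside $E$, so $P_S(z)\subset E$ for $z\in A\cap E$.

Consequently, a pair that can be added to $S_E$ without destroying quasimonotonicity can also be added to $S$, after extending its functional to $X$. If $S$ were maximal quasimonotone, then $S_E$ would be so too. Being properly quasimonotone, $S_E$ would be variationally semistrict by Theorem 6. This contradicts part (iii) of the proof of Theorem 12, applied in $E$. $\square$

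We conclude with consumer theory. A *demand function* for three goods, at income $1$, is a map $q:\mathbb R^3_{++}\to\mathbb R^3_+$ satisfying Walras' law $\langle p,q(p)\rangle=1$. The weak axiom of revealed preference implies
$$\langle p',q(p)\rangle<1\ \Longrightarrow\ \langle p,q(p')\rangle>1. \tag{8}$$

Shafer [15] showed that the weak axiom allows demand functions whose shortest revealed preference cycle is arbitrarily long. Aguiar, Hjertstrand, Serrano and Evren [2] show that finite data satisfying the weak axiom may lead to empty demand on a further budget, and they use the exclusion of short cycles to make predictions possible. The next result shows that no such exclusion suffices if the choices on all budgets must also be consistent with one another.

**Corollary 14.** *For every $N\ge4$ there are observations $(p_i,q_i)\in\mathbb R^3_{++}\times\mathbb R^3_{++}$, $1\le i\le N$, with $\langle p_i,q_i\rangle=1$, such that:*

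(i) *any $N-1$ of them satisfy the strong axiom of revealed preference, and lie on the graph of a demand function satisfying the weak axiom;*

(ii) *no demand function satisfying* (8) *has $q(p_i)=q_i$ for all $i$.*

**Proof** Take $T_0$ in $X=E=\mathbb R^3$. The proof of Theorem 12 applies to any open convex set containing its domain. All the functionals of $T_0$ are negative at $(-1,-1,0)$. Choose a basis of vectors close to this one, and then translate the origin. In the new coordinates the points of $T_0$ lie in $A=\mathbb R^3_{++}$ and its functionals lie in $-\mathbb R^3_{++}$.

Fix $\varepsilon>0$ so small that $T_\varepsilon=\{(x_i,x_i^*)\}$ has the same two properties, satisfies (7), and is not extendable on $A$. Set $p_i=x_i$ and $q_i=x_i^*/\langle x_i^*,x_i\rangle$. Then $1-\langle p_j,q_i\rangle$ has the sign of $h_i(x_j)$.

(i). By (7), for $j\neq i$ we have $\langle p_j,q_i\rangle\le1$ only when $j=i+1$ modulo $N$. So any $N-1$ observations contain no revealed preference cycle, which is the strong axiom. By the theorem of Matzkin and Richter [14], finite data satisfying the strong axiom are generated by a continuous, strictly increasing, strictly concave utility function. The demand function of this utility satisfies the weak axiom.

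(ii). Suppose such a function $q$ exists, and let $S(p)=\{-\lambda q(p):\lambda>0\}$. Then $S\supset T_\varepsilon$, and $p\prec p'$ means $\langle p',q(p)\rangle<1$. By (8), $S$ is quasimonotone.

Let $p\prec p'$ and $z\in\,]p,p'[$. Then $p\prec z$, so $\langle p,q(z)\rangle>1$ by (8). Since $\langle z,q(z)\rangle=1$, we get $\langle p',q(z)\rangle<1$, that is, $z\prec p'$. Thus $S$ satisfies (1), hence (2). This makes $T_\varepsilon$ extendable, a contradiction. $\square$

## References

[1] AFRIAT, S. N., The construction of utility functions from expenditure data, *Internat. Econom. Rev.* **8** (1967), 67-77.

[2] AGUIAR, V. H., HJERTSTRAND, P., SERRANO, R. & EVREN, O., A rationalization of the weak axiom of revealed preference, arXiv:1906.00296 (version of November 2025).

[3] AUSSEL, D. & EBERHARD, A., Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators, *Math. Program.* **139** (2013), 27-42.

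[4] AUSSEL, D. & HADJISAVVAS, N., On quasimonotone variational inequalities, *J. Optim. Theory Appl.* **121** (2004), 445-450.

[5] BROWDER, F. E., The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* **177** (1968), 283-301.

[6] BUENO, O. & COTRINA, J., On maximality of quasimonotone operators, *Set-Valued Var. Anal.* **27** (2019), 87-101.

[7] DANIILIDIS, A. & GARCIA RAMOS, Y., Some remarks on the class of continuous (semi-)strictly quasiconvex functions, *J. Optim. Theory Appl.* **133** (2007), 37-48.

[8] DANIILIDIS, A. & HADJISAVVAS, N., On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *J. Math. Anal. Appl.* **237** (1999), 30-42.

[9] DANIILIDIS, A. & HADJISAVVAS, N., Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions, *J. Optim. Theory Appl.* **102** (1999), 525-536.

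[10] DEBRUNNER, H. & FLOR, P., Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* **15** (1964), 445-447.

[11] DE PASCALE, L. & PEGON, P., The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026).

[12] HADJISAVVAS, N. & SCHAIBLE, S., On strong pseudomonotonicity and (semi)strict quasimonotonicity, *J. Optim. Theory Appl.* **79** (1993), 139-155.

[13] JOHN, R., A note on Minty variational inequalities and generalized monotonicity, in *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems **502**, Springer, Berlin (2001), 240-246.

[14] MATZKIN, R. L. & RICHTER, M. K., Testing strictly concave rationality, *J. Econom. Theory* **53** (1991), 287-303.

[15] SHAFER, W. J., Revealed preference cycles and the Slutsky matrix, *J. Econom. Theory* **16** (1977), 293-309.
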